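# A short proof of the oracle property of the doubly sparse penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the main theorem of Kwon et al. (2017): with high probability, the oracle LASSO is the only sparse local minimizer of the doubly sparse penalized least squares criterion. Sparsity of the oracle LASSO is obtained by imposing it as a constraint and showing that the constraint is inactive. Uniqueness is obtained by adding two first order conditions. The theorem as printed is false, because it measures the signal by the smallest nonzero coefficient whereas its proof needs the smallest group average. We prove it with this correction, under a weaker design condition and with one of its three error probabilities removed.

**Keywords** Doubly sparse penalty · Local minimizer · Oracle LASSO · Sparse eigenvalue

## 1 Introduction

Suppose that a response $\mathbf y\in\mathbb R^n$ follows a linear model with $K$ disjoint groups of covariates,

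$$\mathbf y=\mathbf X\boldsymbol\beta^*+\boldsymbol\varepsilon=\sum_{k=1}^K\mathbf X_k\boldsymbol\beta_k^*+\boldsymbol\varepsilon, \tag{1}$$

where $\mathbf X_k$ is a fixed $n\times p_k$ matrix and $p=\sum_kp_k$ may exceed $n$. To select both groups and variables, Kwon et al. (2017) introduced the doubly sparse (DS) penalty, which applies the clipped LASSO (Kwon et al. 2015) to the $L_1$-norm of each group. Their main result, Theorem 2, says that the resulting nonconvex criterion has exactly one sparse local minimizer with high probability. This minimizer is the oracle LASSO, that is, the LASSO (Tibshirani 1996) fitted on the signal groups alone.

Their proof, the only one we know, has three parts. The first bounds the support of the oracle LASSO by combining a result of Zhang and Zhang (2012), the cone invertibility factor of Ye and Zhang (2010) and the restricted eigenvalue bound of Bickel et al. (2009). The second inverts the Gram matrix on that support to control coefficients and residuals. The third extends Kim and Kwon (2012), following the criterion along the segment between two local minimizers in four cases.

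Other ways of bounding the support of the LASSO are known. Zhang and Huang (2008) followed the solution path. Foucart (2022), extending Foucart et al. (2020), first derived a null space property by splitting a vector into ordered blocks, and McRae (2024) used a similar splitting for matrices. Such steps address one difficulty: sparse eigenvalues say nothing directly about a vector that is not yet known to be sparse.

In this paper, we avoid that difficulty by minimizing the LASSO criterion over vectors with at most $m$ false positives. Sparse eigenvalues apply to this minimizer at once, and show that it has fewer than $m$ false positives. It is therefore the oracle LASSO. The error bound found on the way replaces the whole second part of the original proof, and the third part reduces to an inequality in one real variable. No external result is needed beyond elementary convexity and linear algebra.

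Several ingredients are borrowed. Solving a restricted problem and then verifying optimality is the idea of the primal–dual witness method (Wainwright 2009), where the support is fixed in advance. LASSO problems restricted by size, mainly by rank, were studied by McRae (2024) and Zhang (2026). Counting false positives with an upper sparse eigenvalue is standard (Zhang and Zhang 2012; Belloni and Chernozhukov 2013), as is the argument for uniqueness of the LASSO (Tibshirani 2013). Local solutions were analyzed through their first order conditions by Zhang and Zhang (2012) and Loh and Wainwright (2015). The thresholds in our Lemma 1 are those of Lemma 3 of Kwon et al. (2017).

Section 2 describes the penalty and its local minimizers, and Sect. 3 states the theorem. Section 4 shows that each correction to the printed statement is necessary. Section 5 concludes, and the Appendix contains the proofs.

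## 2 Doubly sparse penalty

### 2.1 Definition and first order conditions

Fix $a>0$ and $0<\gamma\le\lambda$, and let $w(x)=\max\{\lambda-x/a,\gamma\}$ for $x\ge0$. The DS criterion is

$$Q(\boldsymbol\beta)=\|\mathbf y-\mathbf X\boldsymbol\beta\|_2^2/2n+\sum_{k=1}^KJ_k(\|\boldsymbol\beta_k\|_1),\qquad J_k(t)=\int_0^tw(r/p_k)\,dr. \tag{2}$$

Let $\boldsymbol\Omega$ be the set of its local minimizers, and let $\boldsymbol\Omega(N)$ consist of those with at most $N$ nonzero entries.

We use $k$ for groups and $i$ for single coordinates, and write $X_i$ for the $i$th column of $\mathbf X$. As in Kwon et al. (2017), the columns are standardized so that $\|X_i\|_2^2=n$. Put $\boldsymbol\Sigma=\mathbf X^{\rm T}\mathbf X/n$, and let $D(\boldsymbol\beta)=-\mathbf X^{\rm T}(\mathbf y-\mathbf X\boldsymbol\beta)/n$ be the gradient of the loss. Thus $D(\boldsymbol\beta)-D(\mathbf b)=\boldsymbol\Sigma(\boldsymbol\beta-\mathbf b)$.

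The first order condition at coordinate $i$ with level $u\ge0$ is

$$|D_i(\boldsymbol\beta)|\le u,\qquad D_i(\boldsymbol\beta)\beta_i=-u|\beta_i|. \tag{3}$$

Taking one-sided derivatives in each coordinate shows that every $\boldsymbol\beta\in\boldsymbol\Omega$ satisfies (3) throughout group $k$ with $u=w(\|\boldsymbol\beta_k\|_1/p_k)$. Whenever (3) holds throughout group $k$, we have

$$-D_k(\boldsymbol\beta)^{\rm T}(\mathbf v-\boldsymbol\beta_k)\le u(\|\mathbf v\|_1-\|\boldsymbol\beta_k\|_1)\quad\text{for all }\mathbf v\in\mathbb R^{p_k}. \tag{4}$$

### 2.2 Local minimizers

Given $\kappa>0$, let

$$L=(\lambda-\gamma)\min\{a,1/\kappa\},\qquad M=(\lambda-\gamma)\max\{a,1/\kappa\}.$$

**Lemma 1** *Suppose that each group $k$ of $\mathbf b\in\mathbb R^p$ is of one of two types:*

*(S) $\|\mathbf b_k\|_1/p_k>M$, and $\mathbf b$ satisfies (3) throughout the group with level $u_k=\gamma$;*

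*(Z) $\mathbf b_k=\mathbf 0$, and $u_k=\|D_k(\mathbf b)\|_\infty<\gamma+\kappa L$.*

*Then $\mathbf b\in\boldsymbol\Omega$, and every other $\boldsymbol\beta\in\boldsymbol\Omega$ satisfies $(\boldsymbol\beta-\mathbf b)^{\rm T}\boldsymbol\Sigma(\boldsymbol\beta-\mathbf b)<\kappa\|\boldsymbol\beta-\mathbf b\|_2^2$.*

Let $A_*$ be the support of $\boldsymbol\beta^*$, with $s=|A_*|\ge1$. Let $G_*$ be the set of all coordinates in the signal groups, namely the groups with $\boldsymbol\beta_k^*\ne\mathbf 0$. We will apply Lemma 1 to the oracle LASSO,

$$\hat{\boldsymbol\beta}^o=\mathop{\arg\min}_{\operatorname{supp}(\boldsymbol\beta)\subset G_*}\big\{\|\mathbf y-\mathbf X\boldsymbol\beta\|_2^2/2n+\gamma\|\boldsymbol\beta\|_1\big\}. \tag{5}$$

## 3 Asymptotic properties

Let $\phi_{\min}(t)$ and $\phi_{\max}(t)$ be the smallest and largest eigenvalues of $\mathbf X_B^{\rm T}\mathbf X_B/n$ over all sets $B\supset A_*$ with $|B|\le t$. For a constant $\alpha_0$, write $N=(\alpha_0+1)s$ and $\phi=\phi_{\max}(\alpha_0s)$. We impose two conditions.

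(C1) For some $c_0,d_0>0$, all fixed $\mathbf v\ne\mathbf 0$ and all $t>0$,

$$\mathbf P(|\mathbf v^{\rm T}\boldsymbol\varepsilon|>t)\le c_0\exp(-d_0t^2/\|\mathbf v\|_2^2).$$

(C2) $\phi_{\min}(2N)\ge\kappa>0$ and $\alpha_0\ge2+9\phi/\kappa$.

*Remark 1* Condition (C1) is inequality (14) of Kwon et al. (2017), which holds with $c_0=2$ for their independent sub-Gaussian errors. It extends to $t=0$ by taking a limit. Their design condition consists of the first half of (C2) and

$$\phi/\alpha_0\le\big(1-3\sqrt{\phi/(\alpha_0\kappa)}\big)^2/576. \tag{6}$$

The bracket comes from a lower bound on a restricted eigenvalue and must be nonnegative. Thus (6) says that $\sqrt{\alpha_0}\ge24\sqrt\phi+3\sqrt{\phi/\kappa}$. Since $\phi\ge1$, it gives $\alpha_0\ge576+9\phi/\kappa$, and hence (C2). For an orthonormal design with $\kappa=1$, (6) requires $\alpha_0\ge729$, while (C2) requires $\alpha_0\ge11$.

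The next lemma is deterministic. Let $R=(3\gamma/2)\sqrt{s/\kappa}$.

**Lemma 2** *Suppose that (C2) holds and $|D_i(\boldsymbol\beta^*)|\le\gamma/2$ for all $i\in G_*$. Then (5) has a unique solution, $|A_*\cup\operatorname{supp}(\hat{\boldsymbol\beta}^o)|\le\alpha_0s$, and $\mathbf h=\hat{\boldsymbol\beta}^o-\boldsymbol\beta^*$ satisfies*

$$\kappa\|\mathbf h\|_2^2\le\mathbf h^{\rm T}\boldsymbol\Sigma\mathbf h\le R^2.$$

To state the main result, let $\mu_*=\min_{k:\boldsymbol\beta_k^*\ne\mathbf 0}\|\boldsymbol\beta_k^*\|_1/p_k$ and define the margins

$$\xi=\mu_*-M-\gamma\sqrt N/\kappa,\qquad\zeta=\gamma+\kappa L-\gamma\sqrt{N/\kappa}.$$

**Theorem 1** *Suppose that (C1) and (C2) hold and $\xi,\zeta\ge0$. Then*

$$\mathbf P\big(\hat{\boldsymbol\beta}^o\text{ is unique and }\boldsymbol\Omega(N)=\{\hat{\boldsymbol\beta}^o\}\big)\ge1-\mathbf P_1-\mathbf P_3,$$

*where $\mathbf P_1=c_0|G_*|\exp(-d_0n\gamma^2/4)$ and $\mathbf P_3=c_0(p-|G_*|)\exp(-d_0n\zeta^2)$.*

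**Corollary 1** *Let $a$ and the constants in (C1) and (C2) be fixed as $n\to\infty$. If $n\gamma^2\to\infty$, $\log|G_*|=o(n\gamma^2)$, $\log p=o(n\lambda^2)$, $\gamma\sqrt s=o(\lambda)$ and $\lambda=o(\mu_*)$, then $\mathbf P(\boldsymbol\Omega(N)=\{\hat{\boldsymbol\beta}^o\})\to1$.*

*Remark 2* Theorem 2 of Kwon et al. (2017) has the same $N$, $\zeta$, $\mathbf P_1$ and $\mathbf P_3$, and subtracts a further term $\mathbf P_2=c_0N\exp(-d_0\kappa n\xi^2)$. Its printed form needs three corrections, which we have made above.

(i) It defines $\xi$ with $m_*=\min_{i\in A_*}|\beta_i^*|$ in place of $\mu_*$. The display before their (19) uses $\mu_*\ge m_*$, which can fail when a signal group contains zeros. Whenever that inequality holds, Theorem 1 also gives the bound with $m_*$.

(ii) It leaves implicit that $\xi$, $\zeta$ and the bracket in (6) are nonnegative.

(iii) It has "min" for "max" in the definition of the upper sparse eigenvalue.

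With these corrections, their Theorem 2 and Corollary 2 follow from the results above. They also allow $\gamma=0$, but the bound is then void, as $\mathbf P_1=2|G_*|$ for $c_0=2$.

*Remark 3* The proof that $\mathbf b\in\boldsymbol\Omega$ in Lemma 1 works with $a(\lambda-\gamma)$ and $\lambda$ in place of $M$ and $\gamma+\kappa L$. With the same replacements in $\xi$ and $\zeta$, we obtain $\mathbf P(\hat{\boldsymbol\beta}^o\in\boldsymbol\Omega(N))\ge1-\mathbf P_1-\mathbf P_3$. This gives their Theorem 1, corrected in the same way.

## 4 Counterexamples

This section justifies Remark 2 and is not used in the proofs. The errors are independent standard normal throughout.

### 4.1 The signal condition

Suppose that $\hat{\boldsymbol\beta}^o\in\boldsymbol\Omega$ and $\hat{\boldsymbol\beta}_k^o\ne\mathbf 0$. At a nonzero coordinate of group $k$, (3) holds with both levels $\gamma$ and $w(\|\hat{\boldsymbol\beta}_k^o\|_1/p_k)$. These levels must agree, so

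$$\|\hat{\boldsymbol\beta}_k^o\|_1/p_k\ge a(\lambda-\gamma). \tag{7}$$

A condition on group averages is therefore unavoidable.

For an example, let $n$ be a power of two. Take two groups, with $\mathbf X_1=\sqrt n\,\mathbf I_n$ and $\mathbf X_2$ a Hadamard matrix. Let $\boldsymbol\beta^*=(1,0,\ldots,0)^{\rm T}$, $\lambda=n^{-1/4}$ and $\gamma=n^{-1/3}$. The off-diagonal entries of $\boldsymbol\Sigma$ are at most $n^{-1/2}$ in absolute value, so sparse eigenvalues of fixed order tend to one. Hence (C2) and (6) hold for large $n$ with $\kappa=1/2$ and $\alpha_0=900$. Since $m_*=1$, the printed margins are eventually positive and the printed bound tends to one.

However, $\hat{\boldsymbol\beta}^o$ is a soft thresholding estimator here. With probability at least $1-\mathbf P_1\to1$, it has exactly one nonzero entry, which lies in $(0,1)$. Its group average is then below $1/n$, so (7) fails and $\hat{\boldsymbol\beta}^o$ is not even a local minimizer. The example also shows that $\xi\ge0$ is needed after correction (i), because $\mu_*=1/n$ gives $\xi<0$ and $\mathbf P_2\to0$.

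### 4.2 The remaining conditions

Let $\mathbf e_0,\ldots,\mathbf e_{q+2}$ be orthogonal vectors of squared length $n$, and set

$$X_1=\mathbf e_1,\quad X_2=\mathbf e_2,\quad X_i=0.6(\mathbf e_1+\mathbf e_2)+\sqrt{0.14}\,(\mathbf e_0+\mathbf e_i),\quad3\le i\le q+2.$$

Writing $\sigma=\sum_{i\ge3}v_i$, we have

$$\mathbf v^{\rm T}\boldsymbol\Sigma\mathbf v=(v_1+0.6\sigma)^2+(v_2+0.6\sigma)^2+0.14\Big(\sigma^2+\sum_{i\ge3}v_i^2\Big)\ge\|\mathbf v\|_2^2/11,$$

so $\kappa=1/100$ is admissible for every $q$. Let $\boldsymbol\beta^*=(1,1,0,\ldots,0)^{\rm T}$, and let $n\to\infty$ with $q$, $\lambda$ and $\gamma<1$ fixed. The oracle LASSO converges in probability to its noiseless value. The noiseless LASSO on the first two columns is $(1-\gamma,1-\gamma)$, where $|D_i|=1.2\gamma$ for $i\ge3$.

First take singleton groups and $\lambda=\gamma$. The oracle LASSO then violates (3) for $i\ge3$ with probability tending to one. Yet for large $\alpha_0$ and small $\gamma$, every condition except $\zeta\ge0$ holds, and the bound tends to one.

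Next take a single group. By uniqueness and symmetry, the last $q$ entries of the noiseless LASSO are equal, and they are nonzero since $1.2\gamma>\gamma$. The conclusion therefore fails once $q>N$. If $\phi_{\max}$ is defined with "min", then $\phi=1$ and (6) holds with $\alpha_0=54^2$. If a negative bracket is allowed, (6) holds with $\alpha_0=1$. In neither case does $N$ depend on $q$. Choosing $\lambda$ and then $\gamma$ small makes $\xi,\zeta>0$, and the bound again tends to one.

## 5 Concluding remarks

The original proof applies the tail bound (C1) to vectors built from the support of $\hat{\boldsymbol\beta}^o$. That support depends on $\boldsymbol\varepsilon$, so the step needs further justification. Here (C1) is applied only to the $p$ fixed columns of the design, and everything else is deterministic.

Our argument uses only (3) for a competing solution. Under the conditions of Theorem 1, the oracle LASSO is thus also the only stationary point with at most $N$ nonzero entries, with the same probability. Like the original theorem, ours makes no claim about denser local minimizers.

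## Appendix

*Proof of Lemma 1.* In both types of group, $\mathbf b$ satisfies (4) with level $u_k$. In type (S), $J_k'=u_k$ near $\|\mathbf b_k\|_1$, because $M\ge a(\lambda-\gamma)$. In type (Z), $J_k'>u_k$ near zero, because $\gamma+\kappa L\le\lambda$. Hence, for $\boldsymbol\beta$ near $\mathbf b$,

$$J_k(\|\boldsymbol\beta_k\|_1)-J_k(\|\mathbf b_k\|_1)\ge u_k(\|\boldsymbol\beta_k\|_1-\|\mathbf b_k\|_1)\ge-D_k(\mathbf b)^{\rm T}(\boldsymbol\beta_k-\mathbf b_k).$$

Summing over $k$ and using convexity of the loss gives $Q(\boldsymbol\beta)\ge Q(\mathbf b)$. Thus $\mathbf b\in\boldsymbol\Omega$.

On $[0,a(\lambda-\gamma)]$, the function $w(x)-\gamma+\kappa x$ is affine, with end values $\kappa L$ and $\kappa M$ in some order. Beyond this interval, $w(x)=\gamma$ and $x>L$. Therefore

$$\kappa(L-x)\le w(x)-\gamma\le\kappa\max\{M-x,0\}\quad\text{for all }x\ge0. \tag{8}$$

Now let $\boldsymbol\beta\in\boldsymbol\Omega$, fix $k$, and put $x=\|\boldsymbol\beta_k\|_1/p_k$ and $x_0=\|\mathbf b_k\|_1/p_k$. If $x\ne x_0$, then

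$$\{u_k-w(x)\}(x-x_0)<\kappa(x-x_0)^2. \tag{9}$$

Indeed, in type (Z) we have $x_0=0$, and (8) gives $u_k-w(x)<\kappa x$. In type (S), the left side vanishes for $x>x_0$, while for $x<x_0$, (8) gives $w(x)-u_k<\kappa(x_0-x)$.

Add (4) at $\mathbf b$ with $\mathbf v=\boldsymbol\beta_k$ to (4) at $\boldsymbol\beta$ with $\mathbf v=\mathbf b_k$. By (9) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\{D_k(\boldsymbol\beta)-D_k(\mathbf b)\}^{\rm T}(\boldsymbol\beta_k-\mathbf b_k)&\le p_k\{u_k-w(x)\}(x-x_0)\\&\le\kappa p_k(x-x_0)^2\le\kappa\|\boldsymbol\beta_k-\mathbf b_k\|_2^2.\end{aligned}$$

When $\boldsymbol\beta_k\ne\mathbf b_k$, the second inequality is strict if $x\ne x_0$, and the third is strict otherwise. Summing over $k$ proves the lemma. □

*Proof of Lemma 2.* Let $m=\lfloor(\alpha_0-1)s\rfloor$, so that $m>(\alpha_0-2)s\ge9\phi s/\kappa$. Let $\mathbf b$ minimize the criterion in (5) over the vectors supported in $G_*$ with at most $m$ nonzero entries outside $A_*$. It exists because this set is closed and the criterion is continuous and coercive.

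Put $\mathbf h=\mathbf b-\boldsymbol\beta^*$ and $B=A_*\cup\operatorname{supp}(\mathbf b)$. Since $\mathbf h$ is supported in $B$ and $|B|\le\alpha_0s$, (C2) gives $\kappa\|\mathbf h\|_2^2\le\mathbf h^{\rm T}\boldsymbol\Sigma\mathbf h$.

Any coordinate in $B$ can be varied without violating the constraint, so $\mathbf b$ satisfies (3) on $B$ with level $\gamma$. As $\boldsymbol\Sigma\mathbf h=D(\mathbf b)-D(\boldsymbol\beta^*)$, we get $|(\boldsymbol\Sigma\mathbf h)_i|\le3\gamma/2$ on $A_*$. On $B\setminus A_*$ we have $h_i=b_i$, so $h_i(\boldsymbol\Sigma\mathbf h)_i\le-\gamma|b_i|/2\le0$. Hence

$$\mathbf h^{\rm T}\boldsymbol\Sigma\mathbf h\le(3\gamma/2)\sqrt s\,\|\mathbf h\|_2\le R\,(\mathbf h^{\rm T}\boldsymbol\Sigma\mathbf h)^{1/2},$$

which gives $\mathbf h^{\rm T}\boldsymbol\Sigma\mathbf h\le R^2$.

Let $E=\{i\in G_*\setminus A_*:|D_i(\mathbf b)|\ge\gamma\}$. This set contains $B\setminus A_*$, and $|(\boldsymbol\Sigma\mathbf h)_i|\ge\gamma/2$ on it. If $E$ had a subset $T$ of size $m$, then $|T\cup A_*|\le\alpha_0s$ would give

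$$m\gamma^2/4\le\|\mathbf X_T^{\rm T}\mathbf X\mathbf h/n\|_2^2\le\phi\,\mathbf h^{\rm T}\boldsymbol\Sigma\mathbf h\le(9\phi s/\kappa)\gamma^2/4,$$

contrary to the choice of $m$. Thus $|B\setminus A_*|\le|E|<m$, and any single coordinate in $G_*$ can be varied without violating the constraint. So (3) holds on all of $G_*$ with level $\gamma$, and $\mathbf b$ solves the convex problem (5).

Finally, any solution $\mathbf b'$ of (5) has $\mathbf X\mathbf b'=\mathbf X\mathbf b$, by strict convexity of the loss in the fitted values. Then $D(\mathbf b')=D(\mathbf b)$, so (3) forces $\operatorname{supp}(\mathbf b')\subset A_*\cup E$. These columns are linearly independent by (C2), and hence $\mathbf b'=\mathbf b$. □

*Proof of Theorem 1.* Since $D_i(\boldsymbol\beta^*)=-X_i^{\rm T}\boldsymbol\varepsilon/n$, (C1) and a union bound show that, with probability at least $1-\mathbf P_1-\mathbf P_3$,

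$$|D_i(\boldsymbol\beta^*)|\le\gamma/2\ \text{ for }i\in G_*,\qquad|D_i(\boldsymbol\beta^*)|\le\zeta\ \text{ for }i\notin G_*.$$

On this event Lemma 2 applies. Note that $R<\gamma\sqrt{N/\kappa}$, because $\alpha_0+1>9/4$. In a signal group, $\hat{\boldsymbol\beta}^o$ satisfies (3) with level $\gamma$, and

$$\|\hat{\boldsymbol\beta}_k^o\|_1/p_k\ge\mu_*-\|\mathbf h\|_2\ge\mu_*-R/\sqrt\kappa>M+\xi\ge M.$$

For $i\notin G_*$, we have $\hat\beta_i^o=0$ and, by the Cauchy–Schwarz inequality,

$$|D_i(\hat{\boldsymbol\beta}^o)|\le\zeta+|X_i^{\rm T}\mathbf X\mathbf h|/n\le\zeta+R<\gamma+\kappa L.$$

So Lemma 1 applies, and $\hat{\boldsymbol\beta}^o\in\boldsymbol\Omega(N)$. For any $\boldsymbol\beta\in\boldsymbol\Omega(N)$, the vector $\mathbf v=\boldsymbol\beta-\hat{\boldsymbol\beta}^o$ is supported in a set that contains $A_*$ and has at most $\alpha_0s+N\le2N$ elements. Then (C2) gives $\mathbf v^{\rm T}\boldsymbol\Sigma\mathbf v\ge\kappa\|\mathbf v\|_2^2$, and Lemma 1 forces $\boldsymbol\beta=\hat{\boldsymbol\beta}^o$. □

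*Proof of Corollary 1.* The assumptions give $\xi/\mu_*\to1$ and $\zeta/\lambda\to\min\{a\kappa,1\}$. Hence Theorem 1 applies for large $n$, and $\mathbf P_1+\mathbf P_3\to0$. □
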